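\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{numex}{Example}
\newtheorem{remarks}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}

\title{Meeting Target Outflow Profiles with Long \\ Inter-Departure Times at Nearly Full Switch Load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how heavily an $N\times N$ input queued switch can be loaded if every packet must leave by its own target departure time, but after the target time of its predecessor. The target profiles are known in advance, and any number of streams may share a pair of ports. Each stream loads its two ports by the reciprocal of its shortest target inter-departure time. For periodic streams this is the problem of Philp and Liu, who conjectured that full load is attainable.

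We prove that if all inter-departure targets are at least $p$, then port loads up to $1-O(\log^3(2Np)/p)$ can be served with no speedup and no late packet. The spare capacity is optimal up to the logarithmic factor: for every $p$, some periodic traffic of load $1-1/(25p)$ cannot be served on time by a $4\times4$ switch.

The main tool is a discrepancy theorem for edge colorings of regular bipartite multigraphs whose degree is a power of two. It is proved by coupling many random walks so that their errors cancel while each walk keeps its original distribution.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A switch that carries playout or control traffic has to meet the timing of individual packets. Dua and Bambos \cite{dua} expressed this requirement by giving each stream a \emph{target outflow profile}, which lists the ideal departure times of its packets. Their goal was an input queued (IQ) switch that is transparent to such streams. They bounded the expected lag under random profiles, and their simulations showed small distortion at moderate load.

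We study the load up to which transparency can be \emph{guaranteed}. No packet may be late, and no stream may run more than one packet ahead of its profile. A single link achieves this at full load by serving the earliest deadline first \cite{layland}. In an IQ switch, a packet needs an input and an output in the same slot, and the two ports may disagree about which packet is most urgent. We determine, up to a logarithmic factor, how much capacity this contention costs.

\subsection{Related work}

Periodic streams with a common period can be served at full load \cite{inukai}. Philp and Liu \cite{philp} conjectured the same for arbitrary periods. Giles and Hajek \cite{hajek} proved this for nested periods and obtained load $1/4$ in general. Bonuccelli and Cl\`o reported a guarantee of $1/2$ \cite{bc99}. To our knowledge, they also gave the first constant rate traffic that a fully loaded switch cannot track \cite{bc01}. Li, Deng and Han \cite{li} give sufficient conditions when each pair of ports carries at most one stream.

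Another line of work approximates fluid schedules by packet schedules \cite{chang,tgt,rosenblum}. Without speedup, the lag bounds of \cite{chang,rosenblum} are polynomial in $N$. They lead to on-time delivery with spare capacity $\mathrm{poly}(N)/p$, where $p$ is the shortest period.

The problem is also one of list edge coloring, with slots as colors. The weighted theorem of Bonamy, Delcourt, Lang and Postle \cite{bdlp} gives load $1-o(1)$ as $p\to\infty$, for one stream per pair of ports and a restricted range of periods. Jahanjou, Rajaraman and Stalfa \cite{jrs} meet deadlines with additive extra port capacity by rounding a linear program. Applying that idea to frames of slots needs spare capacity of order $p^{-1/2}$, as we record in Theorem~\ref{thm:frames}.

Our proofs use Euler splitting \cite{gabow}, decomposition into short cycles \cite{chu}, random walks for discrepancy \cite{bansal}, the rounding theorem of Karp et al.\ \cite{karp}, and a Gaussian H\"older inequality \cite{cdp}. The coupling in Lemma~\ref{lem:couple} is a block version of the idea behind Gaussian fixed point walks \cite{lss,cgrt}.

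\subsection{Contributions}

Our main result, Theorem~\ref{thm:main}, is that spare capacity $O(\log^3(2Np)/p)$ suffices when the profiles are known in advance and all inter-departure targets are at least $p$. There is no restriction on the starting times, on the ratios of the periods, or on the number of streams per pair of ports. Irregular profiles are covered at their peak rates. Thus the conjecture of Philp and Liu becomes true if each port gives up the capacity of polylogarithmically many streams of period $p$. Theorem~\ref{thm:lower} shows that spare capacity of order $1/p$ is necessary.

The proof rests on Theorem~\ref{thm:color}. It orders a saturating batch of packets into a conflict-free schedule with no idle slot, while keeping prescribed timing statistics at every port within a squared logarithm of their means.

\subsection{Organization of the paper}

Section~\ref{sec:model} gives the model and the main result. Section~\ref{sec:color} develops the edge coloring theorem, and Section~\ref{sec:layers} builds the schedule from it. Section~\ref{sec:lower} gives the lower bound and Section~\ref{sec:conclude} concludes. Proofs are collected in the Appendix.

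\subsection{Notations and conventions}

Logarithms are to base 2, and $O(\cdot)$ hides absolute constants. Intervals are sets of integers. A \emph{dyadic} interval has the form $(j2^k,(j+1)2^k]$, and the two halves of a dyadic interval $I$ are $I^-$ and $I^+$. Graphs may have parallel edges. For matrices, $\|A\|$ is the operator norm, and $A\preceq B$ means that $B-A$ is positive semidefinite. Gaussian vectors have mean zero, and are \emph{standard} if their covariance is the identity $\Id$.

\section{On-Time Scheduling}
\label{sec:model}

\subsection{Switching model}

The switch has $N$ inputs and $N$ outputs, together called \emph{ports}. In each slot $t=1,2,\ldots$ it transfers a set of packets, no two of which share a port. There are finitely many streams. Each has an input, an output, and integer target times
\[
0\le\tau_0<\tau_1<\tau_2<\cdots .
\]
The stream starts at $\tau_0$, and its $k^{th}$ packet has the {\bf window} $(\tau_{k-1},\tau_k]$. When several streams share a pair of ports, the scheduler chooses which one to serve.

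\begin{definition}
A schedule is {\bf on time} if every packet departs within its window.
\end{definition}

The deviation of a stream, as defined in \cite{dua}, is the number of its packets sent so far minus the number due so far. Under an on-time schedule it is always 0 or 1.

We call $P=\min_k(\tau_k-\tau_{k-1})$ the {\bf period} of the stream. The stream is \emph{periodic} if all these differences equal $P$. The {\bf load} of a port is the sum of $1/P$ over the streams that use it.

\begin{numex}
A stream with target times $2,7,12,20,25,30,\ldots$ has period 5. It adds $1/5$ to the load of each of its ports, and its third packet must leave in one of the slots $13,\ldots,20$.
\end{numex}

Each packet has finitely many admissible slots. By compactness, it is enough to schedule the first $K$ packets of every stream, for arbitrary $K$. We use this reduction in both of our positive results.

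\subsection{Frame based schedules}

The natural approach is to cut time into frames and assign each packet to a frame inside its window. The assignment comes from the following form of the rounding theorem of \cite{karp}.

\begin{lemma}
\label{lem:round}
Let $Y_1,\ldots,Y_n$ be random vectors, each taking finitely many values, with non-negative entries and $\|Y_j\|_1\le\Delta$, where $\Delta>0$. One can choose a value $y_j$ of each $Y_j$ so that every coordinate of $\sum_j y_j-\sum_j\E Y_j$ is less than $\Delta$.
\end{lemma}

\begin{theorem}
\label{thm:frames}
If all periods are at least $p\ge3$ and all port loads are at most $(1-\sqrt{2/p})^2$, then an on-time schedule exists.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:frames} for both statements.
\end{IEEEproof}

With frames of length $b$, rounding wastes a fraction $1/b$ of the capacity. Discarding the incomplete frames at the ends of the windows wastes a fraction of order $b/p$. Hence this argument cannot give spare capacity below order $p^{-1/2}$.

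\subsection{The main result}

\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ with the following property. If all streams in an $N\times N$ switch have period at least $p$, and every port has load at most
\[
1-\frac{C\log^3(2Np)}{p},
\]
then an on-time schedule exists.
\end{theorem}

\begin{IEEEproof}
The schedule is constructed in Section~\ref{sec:layers} and analyzed in Appendix~\ref{app:main}.
\end{IEEEproof}

We use frames of length about $p/8$ and keep the incomplete ones. Suppose a frame contains the end of one window of a stream and the start of the next. If the stream is served once in that frame, one of the two packets leaves, and the order of service within the frame decides which. The other packet is served elsewhere. This wastes almost nothing, provided that the number of packets left over at each port can be predicted accurately. The next section provides an order of service for which it can.

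\section{Balanced Configuration Sequences}
\label{sec:color}

A batch with $\ell$ packets at every port is an $\ell$-regular bipartite graph. Serving it in $\ell$ slots means giving it a proper edge coloring with colors $1,\ldots,\ell$.

\begin{theorem}
\label{thm:color}
There is an absolute constant $C_0$ with the following property. Let $\ell\ge2$ be a power of two, and let $H$ be an $\ell$-regular bipartite multigraph on $2N$ vertices. For each edge $e$, let $\varphi_e:\{1,\ldots,\ell\}\to\mathbb{R}^m$ have mean $\bar\varphi_e$ and satisfy
\[
\sum_{t<\ell}\|\varphi_e(t+1)-\varphi_e(t)\|_1\le1 .
\]
Then $H$ has a proper edge coloring $c$ with colors $1,\ldots,\ell$ such that, for every vertex $v$,
\begin{equation}
\Big\|\sum_{e\ni v}\big(\varphi_e(c(e))-\bar\varphi_e\big)\Big\|_\infty\le C_0\log^2(2Nm\ell).
\label{eq:goal}
\end{equation}
\end{theorem}

\begin{IEEEproof}
The coloring is constructed below and analyzed in Appendix~\ref{app:color}.
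\end{IEEEproof}

\begin{numex}
Give each packet $e$ a threshold $b_e\in\{0,\ldots,\ell\}$, and let $\varphi_e(t)$ be the indicator of $t\le b_e$. Then at every port $v$, the number of packets sent by their thresholds is within $O(\log^2(N\ell))$ of $\sum_{e\ni v}b_e/\ell$.
\end{numex}

In this section, $h=\log\ell$ and $\Lambda=\log(2Nm\ell)$.

\subsection{Recursive halving}

We assign an $|I|$-regular graph $H_I$ to each dyadic interval $I\subseteq(0,\ell]$, starting from $H_{(0,\ell]}=H$. To split $H_I$, we choose signs $\chi_e(I)=\pm1$ on its edges that sum to zero at every vertex. Positive edges go to $I^-$ and negative edges to $I^+$. The graphs of the intervals of length one are the color classes.

Let $\delta_e(I)$ be half of the difference between the mean of $\varphi_e$ on $I^-$ and its mean on $I^+$. Then
\begin{equation}
\varphi_e(c(e))-\bar\varphi_e=\sum_{I\ni c(e),\ |I|\ge2}\chi_e(I)\,\delta_e(I),
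\qquad
\sum_{|I|=2^k}\|\delta_e(I)\|_1\le\frac12\quad(1\le k\le h).
\label{eq:haar}
\end{equation}
The identity is a telescoping sum. The inequality holds because $\|\delta_e(I)\|_1$ is at most half of the variation of $\varphi_e$ inside $I$.

\subsection{Trails with few firm ends}

An \emph{end} is a pair $(e,v)$ with $v\in e$.

\begin{lemma}
\label{lem:trails}
Let $G$ be a subgraph of $H$ in which all degrees are even. Its edges can be partitioned into closed trails, and its ends labeled {\bf firm} or {\bf loose}, so that:
\begin{enumerate}
\item every vertex has at most two loose ends;
\item every trail has firm ends at no more than $2\Lambda$ vertices, and has two firm ends at each of them.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:lemmas}.
\end{IEEEproof}

Fix such a partition and labeling for every $2^k$-regular spanning subgraph $G$ of $H$, $k\ge1$. Closed trails in a bipartite graph have even length, so we may also fix signs $\sigma_e$ that alternate along each trail. Multiplying these by one sign per trail always gives a valid split.

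For a dyadic interval $J$ of length $2^k$, define a matrix $A(G,J)$ with $m$ rows per vertex and one column per trail. Its block for vertex $v$ and trail $T$ is
\[
\sum_{e\in T:\ (e,v)\text{ firm}}\sigma_e\,\delta_e(J).
\]
Let $A(G)$ be obtained by stacking these matrices over all $J$ of length $2^k$. By (\ref{eq:haar}), the entries of a column of $A(G)$ that belong to one vertex have total absolute value at most 1. Hence every column has squared Euclidean norm at most $2\Lambda$.

The two kinds of ends make conflicting demands. Errors at firm ends must cancel between different intervals, so the signs in $H_I$ have to depend on $I$. Loose ends are harmless only if their edges rarely lie in an interval where $\delta_e$ is large. We can prove this when the rule for splitting a graph does \emph{not} depend on its interval. The following coupling meets both demands.

\subsection{The Coupled Halving (CH) procedure}

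\begin{lemma}
\label{lem:couple}
Let $A_1,\ldots,A_n$ be matrices with the same number of rows and with $\|A_i\|\le a$, where $a>0$. There are jointly Gaussian vectors $g_1,\ldots,g_n$, each of them standard, such that
\[
\Cov(g_1,\ldots,g_n)\preceq2\,\Id
\qquad\text{and}\qquad
\Cov\Big(\sum_iA_ig_i\Big)\preceq2a^2\,\Id .
\]
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:lemmas}.
\end{IEEEproof}

We first use the lemma within one graph. For a set $U$ of trails of $G$, apply it to the columns of $A(G)$ indexed by $U$, each regarded as a matrix with one column. Pad the resulting covariance matrix with zeros outside $U$, and let $Q(G,U)$ be its square root. The rows of $Q(G,U)$ indexed by $U$ are unit vectors, and
\begin{equation}
\|A(G,J)\,Q(G,U)\|^2\le\|A(G)\,Q(G,U)\|^2\le4\Lambda\qquad\text{for every }J.
\label{eq:op}
\end{equation}
Note that $Q(G,U)$ does not depend on $J$.

The {\bf Coupled Halving} procedure uses the lemma again, this time across graphs. For $k=h,h-1,\ldots,1$, it splits all $H_I$ with $|I|=2^k$ simultaneously.
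\begin{enumerate}
\item For each $I$, start with the vector $x_I=0$, indexed by the trails of $H_I$. At any time, $U_I$ is the set of trails whose coordinate has absolute value below 1.
\item Repeat the following step $\lceil100\Lambda\rceil\ell^2$ times. Using fresh randomness, draw vectors $(g_I)$ from Lemma~\ref{lem:couple} applied to the matrices $A(H_I,I)Q(H_I,U_I)$. Add $Q(H_I,U_I)g_I/\ell$ to each $x_I$.
\item For an edge $e$ on trail $T$ of $H_I$, set $\chi_e(I)=\sigma_e\,\mathrm{sign}(x_{I,T})$.
\end{enumerate}
Almost surely no final coordinate is zero, so the procedure returns a proper edge coloring.

\section{Layered Service Trace Control}
\label{sec:layers}

\subsection{Frames and layers}

We now construct the schedule of Theorem~\ref{thm:main}. Put
\[
L=\log(2Np),\qquad s=\lceil12C_0L^2\rceil+54,\qquad \rho=1-160sL/p,
\]
and choose $C$ so that $CL^3\ge320sL$. If there is any stream at all, the hypothesis of the theorem forces $p>320sL$. So $\rho>1/2$, and all port loads are at most $\rho$.

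Let $\ell$ be the largest power of two not exceeding $p/8$, and cut time into \emph{frames} of $\ell$ slots. Write $\ell_i=\ell/2^i$, and let $n$ be the largest integer with $\ell_n\ge2s$. Since $\ell>20s$, we have $3\le n\le L$.

For $1\le i\le n$, {\bf layer} $i$ consists of the slots $t\equiv2^{i-1}\pmod{2^i}$. The layers are disjoint. The $\ell_i$ slots of layer $i$ in frame $f$ form the {\bf subframe} $(f,i)$. Define $w_i=(\ell_i-s)/\rho$. Then
\begin{equation}
w_i\le3w_{i+1}\quad(i<n),\qquad \sum_iw_i\le2\ell\le p/4 .
\label{eq:w}
\end{equation}

Shrink every window of a stream of period $P$ to its last $P$ slots. A window then meets at least eight frames: a \emph{first} frame, a \emph{last} frame, and at least six \emph{interior} frames between them.

\subsection{The service plan}

Each stream draws a plan independently. For $0\le k\le K$, \emph{junction} $k$ lies between packets $k$ and $k+1$. Junctions $0$ and $K$ are adjacent to only one packet.

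\subsubsection{Tickets}
Toss a fair coin for each index $k\ge-1$. Junction $k$ is eligible if coin $k-1$ shows tails and coin $k$ shows heads. An eligible junction is \emph{opened in layer $i$} with probability $4w_i/P$, for $1\le i<n$, and otherwise stays closed. By (\ref{eq:w}) these probabilities sum to at most 1. Thus a junction is opened in layer $i$ with probability $w_i/P$, and consecutive junctions are never both open.

A junction $k$ opened in layer $i$ places a {\bf ticket} in layer $i$ of the last frame of packet $k$, and one in layer $i$ of the first frame of packet $k+1$. These packets \emph{hold} the respective tickets. If the two frames coincide, only one ticket is placed and both packets hold it.

Each ticket will be given one slot of its subframe. If that slot lies in the window of a holder, the holder departs in it. The windows of a stream are disjoint, so at most one holder does.

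\subsubsection{Backups}
A packet that holds a ticket in layer $i$ picks a frame $g$ uniformly among the three interior frames of its window nearest to the ticket. The subframe $(g,i+1)$ is its {\bf backup}, where it is served if the ticket misses its window. The \emph{weight} $\beta$ of the backup is the fraction of the slots of the ticket's subframe that lie outside the window.

For a fixed packet and an interior frame $g$, let $\mu(g,i)$ be the expected weight that its backup places in $(g,i)$. The triples of frames at the two ends of the window are disjoint. So $\mu(g,1)=0$, and $\mu(g,i)\le w_{i-1}/(3P)\le w_i/P$ for $i\ge2$.

\subsubsection{Bookings}
A packet that holds no ticket is {\bf booked} in a subframe $(g,i)$ with $g$ interior. The subframe is drawn with probability proportional to $w_i/P-\mu(g,i)$.

\begin{definition}
The {\bf planned demand} of a port in a subframe is the number of tickets and bookings there, plus the total weight of the backups there, counted over the streams that use the port.
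\end{definition}

\begin{lemma}
\label{lem:plan}
The booking distributions are well defined. There is an outcome of the plan in which every port has planned demand at most $\ell_i-s+54$ in every subframe of layer $i$.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

We fix such an outcome and process the layers in the order $1,\ldots,n$. Each subframe is ordered using Theorem~\ref{thm:color}, so that the backups actually needed in the next layer stay close to their planned weight.

\begin{remarks}
The schedule is computed offline. A backup may precede its ticket in time. This is harmless because all slots of one layer are assigned before the next layer is considered.
\end{remarks}

\section{Unavoidable Spare Capacity}
\label{sec:lower}

\begin{theorem}
\label{thm:lower}
Let $p$ be any positive integer.
\begin{enumerate}
\item Some set of periodic streams in a $4\times4$ switch, with periods at least $p$ and port loads $1-1/(25p)$, has no on-time schedule.
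\item There are absolute constants $N_0$ and $c_0>0$ such that the same holds in an $N_0\times N_0$ switch, with port loads $1-c_0/p$ and with all streams starting at time zero.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

Let $\rho^\star(N,p)$ be the supremum of the port loads that guarantee an on-time schedule when all periods are at least $p$. For $N\ge4$ and $p\ge3$, Theorems~\ref{thm:frames}, \ref{thm:main} and \ref{thm:lower} give
\[
\frac1{25p}\ \le\ 1-\rho^\star(N,p)\ \le\ \min\left\{\frac{C\log^3(2Np)}{p},\ \sqrt{\frac8p}\right\}.
\]
In particular, the necessary spare capacity is $p^{-1+o(1)}$ whenever $N\ge4$ is at most polynomial in $p$.

\section{Conclusion}
\label{sec:conclude}

When target profiles are known in advance and are charged at their peak rates, an IQ switch can deliver every packet on time with spare capacity $O(\log^3(2Np)/p)$. Spare capacity of order $1/p$ is necessary.

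We do not know whether the logarithmic factor can be removed, or whether a scheduler without advance knowledge can do as well. It is also open whether Theorem~\ref{thm:main} survives if irregular streams are charged at their current rates. Our constants are not optimized, and for moderate $p$ Theorem~\ref{thm:frames} gives the better numerical guarantee.

\section{Appendix}

\subsection{Proofs of Lemma~\ref{lem:round} and Theorem~\ref{thm:frames}}
\label{app:frames}

The rounding theorem of \cite{karp} is as follows. Suppose that in each column of a real matrix $A$, the positive entries sum to at most $\Delta$ and the negative entries to at least $-\Delta$. Then the entries of any vector $x$ can be rounded up or down to give an integer vector $\hat x$ such that every entry of $A\hat x-Ax$ is less than $\Delta$.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:round}]
Take one column for each $j$ and each value $y$ of $Y_j$. The column consists of $y$, together with an entry $-\Delta$ in an extra row belonging to $j$. Let $x$ list the probabilities of the values. In row $j$ we have $(Ax)_j=-\Delta$, so $(A\hat x)_j<0$. Hence $\hat x$ selects at least one value of $Y_j$. Keep one selected value for each $j$. Discarding the others cannot increase any coordinate of the sum.
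\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:frames}]
Let $\eta=\sqrt{2/p}$ and use frames of length $b=\lceil1/\eta\rceil$. A window of a stream of period $P$ contains at least $(P-2b+2)/b\ge(1-\eta)P/b>0$ whole frames. Assign its packet to one of these uniformly at random. The expected number of packets at a port in a frame is at most $b(1-\eta)\le b-1$. By Lemma~\ref{lem:round} with $\Delta=2$, some assignment puts fewer than $b+1$ packets at each port in each frame. By K\"onig's edge coloring theorem, each frame can serve its packets.
\end{IEEEproof}

\subsection{Proofs of Lemmas~\ref{lem:trails} and \ref{lem:couple}}
\label{app:lemmas}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:trails}]
Maintain an auxiliary graph, initially $G$, whose edges stand for edge-disjoint trails of $G$. Its degrees remain even, and isolated vertices are deleted. While it has an edge, apply the first applicable rule.
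\begin{enumerate}
\item If there is a loop, remove it and output its closed trail.
\item If a vertex has degree 2, label its two remaining ends loose, join its two edges into one, and delete the vertex.
\item Otherwise all degrees are at least 4. Breadth-first search finds a cycle of length at most $2\log(2N)+2\le2\Lambda$. Remove it and output its closed trail.
\end{enumerate}
Label all other ends firm. The second rule is applied at most once to each vertex. The firm ends of an output trail are exactly the two ends at each vertex of its auxiliary cycle or loop.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:couple}]
Let $B_i=A_i/(\sqrt2a)$ and $D_i=(\Id-B_i^TB_i)^{1/2}$, so that $\|D_i^{-1}\|\le\sqrt2$. Take independent standard Gaussian vectors $z_0,\xi_1,\ldots,\xi_n$ of the appropriate dimensions. For $i=1,\ldots,n$, define
\[
g_i=D_i\xi_i-B_i^Tz_{i-1},\qquad z_i=z_{i-1}+2B_ig_i,\qquad \eta_i=\xi_i-2D_ig_i .
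\]
Let $V_i$ be the matrix with $-B_i$ stacked above $D_i$. Its columns are orthonormal. The map $(z_{i-1},\xi_i)\mapsto(z_i,\eta_i)$ is the reflection $\Id-2V_iV_i^T$. By induction, $(z_i,\eta_1,\ldots,\eta_i,\xi_{i+1},\ldots,\xi_n)$ is standard for every $i$. It follows that $g_i=V_i^T(z_{i-1},\xi_i)$ is standard. Moreover,
\[
g_i=D_i^{-1}\,\frac{\xi_i-\eta_i}{2},\qquad \sum_iA_ig_i=\sqrt2a\,\frac{z_n-z_0}{2}.
\]
Half the difference of two standard Gaussian vectors has covariance at most $\Id$, however they are correlated. Apply this to $(\xi_1,\ldots,\xi_n)$ and $(\eta_1,\ldots,\eta_n)$, and then to $z_n$ and $z_0$. This gives the two bounds.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:color}}
\label{app:color}

We need the following case of a theorem of Chen, Dafnis and Paouris \cite[Theorem 1]{cdp}.

\begin{lemma}
\label{lem:holder}
Let $g_1,\ldots,g_n$ be jointly Gaussian vectors, each of them standard, with joint covariance at most $2\,\Id$. For all non-negative measurable functions $F_i$,
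\[
\E\prod_iF_i(g_i)^{1/2}\le\prod_i\big(\E F_i(g_i)\big)^{1/2}.
\]
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:color}]
Run the CH procedure. By (\ref{eq:haar}), the sum in (\ref{eq:goal}) is the sum of $\chi_e(I)\delta_e(I)$ over all intervals $I$ with $|I|\ge2$ and all ends $(e,v)$ of $H_I$. Split it into the \emph{firm error} and the \emph{loose error}, according to the label of the end in $H_I$.

\subsubsection{The firm error}
Collected over all vertices, the firm error is the vector
\[
\sum_IA(H_I,I)\,\mathrm{sign}(x_I).
\]
Consider first $\sum_IA(H_I,I)x_I$, which is built up step by step. By (\ref{eq:op}) and Lemma~\ref{lem:couple}, each of its increments is, given the past, a centered Gaussian vector with covariance at most $(8\Lambda/\ell^2)\Id$. There are $h\lceil100\Lambda\rceil\ell^2$ steps. Every coordinate $X$ of the final sum therefore satisfies $\E e^{\lambda X}\le e^{O(\Lambda^3)\lambda^2}$ for all real $\lambda$. With probability at least $0.9$, all $2Nm$ coordinates are $O(\Lambda^2)$ in absolute value.

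It remains to compare $x_I$ with its sign. Until it leaves $(-1,1)$, a coordinate $x_{I,T}$ has increments whose law given the past is ${\cal N}(0,\ell^{-2})$. It is thus a stopped Gaussian random walk. A run of $\ell^2$ steps of the unstopped walk has displacement exceeding 2 in absolute value with probability greater than $1/25$. So the coordinate fails to stop with probability at most $(24/25)^{100\Lambda}\le2^{-5\Lambda}$.

There are at most $N\ell h\le2^{2\Lambda}$ coordinates, and $2^{O(\Lambda)}$ increments in all. Hence, with probability at least $0.9$, every coordinate stops and every increment is $O(\sqrt\Lambda/\ell)$ in absolute value. Each final coordinate is then within $O(\sqrt\Lambda/\ell)$ of its sign. A vertex has $\ell$ ends at each of the $h$ levels, so passing to signs changes its error by $O(h\sqrt\Lambda)$. With probability at least $0.8$, the firm error is therefore $O(\Lambda^2)$ in every coordinate.

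\subsubsection{The loose error without coupling}
Fix a vertex $v$, one of the $m$ coordinates, and $\theta=\pm1/(4h)$. From now on, loose error refers to this vertex and coordinate.

Define the \emph{independent run} as the CH procedure with independent standard vectors $g_I$. In this run, the law of the split $(G',G'')$ of a graph $G$ does not depend on the interval that $G$ occupies. The law is also invariant under exchanging $G'$ and $G''$, because negating all the Gaussian vectors negates the walk.

Let $G$ be a $2^k$-regular spanning subgraph of $H$, and let $J$ be dyadic of length $2^k$. Start the independent run with $H_J=G$, and let $Y(G,J)$ be the loose error produced at $J$ and its subintervals. Put
\[
f(G,J)=\E e^{\theta Y(G,J)}-1,\qquad u_k=\max_G\sum_{|J|=2^k}f(G,J).
\]
By symmetry $Y(G,J)$ has mean zero, so $f\ge0$. Also $u_0=0$.

Given a split $(G',G'')$ of $G$, let $y_J$ be the loose error that it would produce at $J$. The vertex $v$ has at most two loose ends in $G$, so (\ref{eq:haar}) gives $\sum_J|y_J|\le1$. Exchanging $G'$ and $G''$ negates every $y_J$. Therefore
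\begin{align*}
1+f(G,J)=\frac12\,\E\Big[&e^{\theta y_J}\big(1+f(G',J^-)\big)\big(1+f(G'',J^+)\big)\\
&+e^{-\theta y_J}\big(1+f(G'',J^-)\big)\big(1+f(G',J^+)\big)\Big].
\end{align*}
The law of the split is the same for all $J$, so we may subtract 1 and sum over $J$ inside the expectation. The terms without $f$ contribute $\sum_J(\cosh(\theta y_J)-1)\le\theta^2$. The terms linear in $f$ contribute at most $e^{|\theta|}u_{k-1}$, and the quadratic terms at most $e^{|\theta|}u_{k-1}^2/2$. Hence
\[
u_k\le\theta^2+e^{|\theta|}\,(1+u_{k-1}/2)\,u_{k-1}.
\]
As long as $u_{k-1}\le1/(8h)$, the factor multiplying $u_{k-1}$ is at most $e^{1/(2h)}$. By induction, for all $k\le h$,
\[
u_k\le\theta^2\sum_{j<k}e^{j/(2h)}\le2h\theta^2=\frac1{8h}.
\]
In particular, the total loose error $Y$ of the independent run satisfies $\E e^{\theta Y}\le2$.

\subsubsection{The loose error with coupling}
Consider the CH procedure at any step. Let $Y_0$ be the loose error of the completed levels. For each interval $I$ of the current level, let $Y_I$ be the loose error produced at $I$ and its subintervals. Let $\Phi_I$ be the expectation of $e^{\theta Y_I}$ if the procedure were continued from its present state as an independent run. This depends only on $I$, $H_I$, $x_I$ and the step number. Define
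\[
M=e^{\theta Y_0/2}\prod_I\Phi_I^{1/2}.
\]

Given the past, the value of $\Phi_I$ after the next step is a function of $g_I$ alone. Since $g_I$ is standard, the expectation of this function is the present value of $\Phi_I$. By Lemmas~\ref{lem:couple} and \ref{lem:holder}, the step does not increase the expectation of $M$.

When a level is completed, $\Phi_I$ equals $e^{\theta y}\Phi_{I^-}\Phi_{I^+}$, where $y$ is the loose error produced at $I$. This is because the two halves evolve independently in the independent run. So passing to the next level leaves $M$ unchanged.

Initially $M\le\sqrt2$ by the previous part. At the end $M=e^{\theta Y/2}$, where $Y$ is now the total loose error of the CH procedure. Using both signs of $\theta$,
\[
\mathbb{P}[\,|Y|>r\,]\le2\sqrt2\,e^{-r/(8h)}.
\]
A union bound over the $2Nm$ choices of vertex and coordinate shows that, with probability at least $0.9$, all loose errors are $O(h\Lambda)$. Together with the bound on the firm error, this gives (\ref{eq:goal}) with probability at least $0.7$.
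\end{IEEEproof}

\subsection{Proofs of Lemma~\ref{lem:plan} and Theorem~\ref{thm:main}}
\label{app:main}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:plan}]
\subsubsection{Room for the bookings}
Fix a packet of a stream of period $P$. Let ${\cal T}$ be the event that it holds a ticket, and note that $\mathbb{P}[{\cal T}]\le1/2$. Its window contains $m_i\ge P/2^i-1$ slots of layer $i$.

A ticket of layer $i<n$ is placed in its first frame with probability $w_i/P$, and likewise in its last frame. In either case, $1-\beta$ is the fraction of the ticket's subframe inside the window. With $g$ running over the interior frames, we obtain
\begin{align*}
\sum_{g,i}\frac{w_i}{P}+\E[(1-\beta)\mathbf{1}_{\cal T}]
&\ge\sum_{i<n}\frac{w_i}{P}\cdot\frac{m_i}{\ell_i}
\ \ge\ \frac1\rho\left(\frac{\ell-\ell_{n-1}-ns}{\ell}-\frac nP\right)\\
&\ge\frac1\rho\left(1-\frac{10sL}{\ell}\right)\ \ge\ 1 .
\end{align*}
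Here we used $\ell_{n-1}<8s$, $n\le L$, $P\ge\ell$ and $\ell>p/16$. Since $\sum_{g,i}\mu(g,i)=\E[\beta\mathbf{1}_{\cal T}]$, it follows that
\[
\sum_{g,i}\big(w_i/P-\mu(g,i)\big)\ge1-\mathbb{P}[{\cal T}]>0 .
\]
So the booking distribution is well defined, and the packet is booked in $(g,i)$ with probability at most $w_i/P-\mu(g,i)$.

\subsubsection{Expected demand}
Fix a stream and a subframe $(g,i)$. If $g$ is interior to a window of the stream, only the booking and backup of that packet can contribute to $(g,i)$. Otherwise only a ticket of one particular junction can contribute. In both cases the expected contribution is at most $w_i/P$. Summing over the streams at a port, the expected planned demand is at most $\rho w_i=\ell_i-s$.

\subsubsection{Fixing the random choices}
For each stream, let $\omega_k$ consist of coin $k$, the choice that junction $k$ makes if it is eligible, the backup distance in $\{1,2,3\}$ of packet $k$, and the booking that packet $k$ makes if it has no ticket. These variables are independent and take finitely many values.

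Let $Y_k$ be the vector of contributions of junction $k$ and packet $k$ to all planned demands. It is a function of $\omega_{k-2},\omega_{k-1},\omega_k$. It accounts for at most two tickets and one booking or backup, each at two ports, so $\|Y_k\|_1\le6$.

Fix the variables of all streams in three stages, according to $k$ modulo 3. In one stage, each $Y_k$ involves at most one of the variables being fixed, and each variable affects at most three of the $Y_k$. Associate with each variable the conditional expectation of the sum of the terms it affects, given its own value and the values fixed earlier. This is a non-negative random vector of $\ell_1$ norm at most 18. By Lemma~\ref{lem:round}, the variables of the stage can be fixed so that no conditional expected demand rises by more than 18. The three stages add at most 54.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
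Fix the plan of Lemma~\ref{lem:plan}, and suppose that the layers before layer $i$ have been scheduled. For each subframe $(f,i)$, form a bipartite graph on the ports. It has an edge for each ticket in the subframe, for each packet booked there, and for each packet whose backup is there and whose ticket has missed its window. We show by induction on $i$ that all degrees are at most $\ell_i$. For $i=1$ there are no backups, and this follows from Lemma~\ref{lem:plan}.

Assume the claim for layer $i$. Add dummy edges to make the graph of $(f,i)$ $\ell_i$-regular. Index six coordinates by the integers $g$ with $1\le|g-f|\le3$. For a ticket $e$, let coordinate $g$ of $\varphi_e(t)$ count the holders of $e$ whose backup is in frame $g$ and whose window excludes the $t^{th}$ slot of the subframe. For all other edges, let $\varphi_e=0$.

A holder's window meets the frame in an initial or final segment. Hence $\varphi_e$ has variation at most 2. Coordinate $g$ of $\bar\varphi_e$ is the total weight of the backups that the holders of $e$ have in $(g,i+1)$.

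Apply Theorem~\ref{thm:color} to the functions $\varphi_e/2$ with $m=6$, noting that $6\ell_i\le p$. Assign color $t$ to the $t^{th}$ slot of the subframe. At every port, the number of packets passed from $(f,i)$ to $(g,i+1)$ then exceeds the corresponding planned weight by at most $2C_0L^2$. A subframe receives such packets from at most six subframes. Its degrees are therefore at most
\[
\ell_{i+1}-s+54+12C_0L^2\le\ell_{i+1},
\]
which completes the induction.

Layer $n$ has no tickets, so no packet is left over at the end. Every packet departs either through a ticket whose slot lies in its window, or in an interior frame of its window. The colorings are proper and the subframes are disjoint, so no port is used twice in a slot.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\begin{IEEEproof}
Number the inputs and the outputs $0,\ldots,n-1$. Write $a\to b$ for a stream from input $a$ to output $b$. Call a slot \emph{balanced} if, for every $a$, input $a$ is busy exactly when output $a$ is busy.

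\subsubsection{A reduction}
Suppose that a set of periodic streams has the following two properties, for some integer $D\ge6$.
\begin{enumerate}
\item For every $a$, input $a$ and output $a$ have the same load, and it is at most $5/6$.
\item Every on-time schedule has an unbalanced slot in each block $(jD,(j+1)D]$, $j\ge1$.
\end{enumerate}
Let $\varepsilon=1/(nD+1)$. Add periodic streams $a\to a$, starting at time zero, until every port has load exactly $1-\varepsilon$. This is possible because the loads are rational.

An on-time schedule of the enlarged set has at most $n\varepsilon t+O(1)$ slots with an idle input among the first $t$ slots, where the $O(1)$ term depends on the streams but not on $t$. In a slot with no idle input, every port is busy. The added streams use input $a$ and output $a$ together, so such a slot is balanced for the original streams. The second property then gives $1/D\le n\varepsilon$, which is false. So the enlarged set has no on-time schedule.

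Now multiply all target times by $p$. For each $a$, add $p-1$ streams $a\to a$ of period $p$, starting at time zero. All periods are at least $p$, and all loads equal $1-\varepsilon/p$. In an on-time schedule, the new streams occupy $p-1$ slots of every port in each interval $((t-1)p,tp]$. The other packets sent in that interval therefore share no port. Sending them in slot $t$ would be an on-time schedule for the unscaled set, which is impossible.

\subsubsection{Four ports}
Take streams $0\to1$ and $1\to0$ of period 2, starting at times 0 and 1. Take streams $0\to2$, $2\to3$ and $3\to0$ of period 3, starting at times 0, 1 and 2. The first property holds.

Suppose that the six slots of a block are all balanced. Then within the block the two streams of period 2 are served together, and so are the three streams of period 3. Any two consecutive slots form a window of a stream of period 2, so these streams are served on one parity class. Likewise, the streams of period 3 are served on one residue class modulo 3. Some slot of the block lies in both classes, and it uses input 0 twice. So the second property holds with $n=4$ and $D=6$, which gives $\varepsilon=1/25$.

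\subsubsection{A common starting time}
Berlekamp and Graham \cite{bg} proved that there is no sequence of 18 points in $[0,1)$ such that, for every $q\le18$, the first $q$ points lie in different intervals $[(k-1)/q,k/q)$.

Let $0=f_0<f_1<\cdots<f_{n-1}=1$ be the fractions in $[0,1]$ with denominator at most 18, and let $M$ be the least common multiple of $1,\ldots,18$. For each $a\ge1$, write $f_a=k_a/q_a$ in lowest terms. Take $M(f_a-f_{a-1})$ streams $0\to a$ of period $2M$, and $k_a$ streams $a\to(a+1)\bmod n$ of period $2q_a$. All of them start at time zero. Input $a$ and output $a$ both have load $f_a/2$ for $a\ge1$, and load $1/2$ for $a=0$.

Let $D=2M$, and suppose that all slots of a block are balanced. By induction on $a\ge1$, input $a$ is busy in a slot of the block exactly when input 0 sends to one of the outputs $1,\ldots,a$. List the packets sent by input 0 during the block, in order of departure. Represent a packet sent to output $a$ by a point of the open interval $(f_{a-1},f_a)$.

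Let $1\le k\le q\le18$ and $f_a=k/q$. Since $q_a$ divides $q$, input $a$ sends exactly $k$ packets in the first $2q$ slots of the block. Taking $k=q$ shows that these slots produce exactly the first $q$ points. For each $k$, exactly $k$ of those points are below $k/q$. This contradicts the theorem of Berlekamp and Graham. So the second property holds, and the reduction proves the second statement.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{dua} A. Dua and N. Bambos, ``Packet scheduling in switches with target outflow profiles,'' arXiv:1101.0011, 2011.

\bibitem{layland} C. L. Liu and J. W. Layland, ``Scheduling algorithms for multiprogramming in a hard-real-time environment,'' \emph{J. ACM}, vol. 20, 1973.

\bibitem{inukai} T. Inukai, ``An efficient SS/TDMA time slot assignment algorithm,'' \emph{IEEE Trans. Commun.}, vol. 27, 1979.

\bibitem{philp} I. R. Philp and J. W. S. Liu, ``SS/TDMA scheduling of real-time periodic messages,'' in \emph{Proc. Int. Conf. Telecommunication Systems}, 1996.

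\bibitem{hajek} J. Giles and B. Hajek, ``Scheduling multirate periodic traffic in a packet switch,'' in \emph{Proc. CISS}, 1997.

\bibitem{bc99} M. A. Bonuccelli and M. C. Cl\`o, ``EDD algorithm performance guarantee for periodic hard-real-time scheduling in distributed systems,'' in \emph{Proc. IPPS/SPDP}, 1999.

\bibitem{bc01} M. A. Bonuccelli and M. C. Cl\`o, ``Scheduling of real-time messages in optical broadcast-and-select networks,'' \emph{IEEE/ACM Trans. Netw.}, vol. 9, 2001.

\bibitem{li} M. Li, L. Deng, and Y. S. Han, ``An input-queueing TSN switching architecture to achieve zero packet loss for timely traffic,'' arXiv:2206.09759, 2022.

\bibitem{chang} C.-S. Chang, W.-J. Chen, and H.-Y. Huang, ``Birkhoff-von Neumann input buffered crossbar switches,'' in \emph{Proc. IEEE INFOCOM}, 2000.

\bibitem{tgt} V. Tabatabaee, L. Georgiadis, and L. Tassiulas, ``QoS provisioning and tracking fluid policies in input queueing switches,'' \emph{IEEE/ACM Trans. Netw.}, vol. 9, 2001.

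\bibitem{rosenblum} M. Rosenblum, C. Caramanis, M. X. Goemans, and V. Tarokh, ``Approximating fluid schedules in crossbar packet-switches and Banyan networks,'' \emph{IEEE/ACM Trans. Netw.}, vol. 14, 2006.

\bibitem{bdlp} M. Bonamy, M. Delcourt, R. Lang, and L. Postle, ``Edge-colouring graphs with local list sizes,'' arXiv:2007.14944, 2020.

\bibitem{jrs} H. Jahanjou, R. Rajaraman, and D. Stalfa, ``Scheduling flows on a switch to optimize response times,'' arXiv:2005.09724, 2020.

\bibitem{gabow} H. N. Gabow, ``Using Euler partitions to edge color bipartite multigraphs,'' \emph{Int. J. Comput. Inform. Sci.}, vol. 5, 1976.

\bibitem{chu} T. Chu, Y. Gao, R. Peng, S. Sachdeva, S. Sawlani, and J. Wang, ``Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions,'' in \emph{Proc. IEEE FOCS}, 2018.

\bibitem{bansal} N. Bansal, ``Constructive algorithms for discrepancy minimization,'' in \emph{Proc. IEEE FOCS}, 2010.

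\bibitem{karp} R. M. Karp, F. T. Leighton, R. L. Rivest, C. D. Thompson, U. V. Vazirani, and V. V. Vazirani, ``Global wire routing in two-dimensional arrays,'' \emph{Algorithmica}, vol. 2, 1987.

\bibitem{cdp} W.-K. Chen, N. Dafnis, and G. Paouris, ``Improved H\"older and reverse H\"older inequalities for Gaussian random vectors,'' \emph{Adv. Math.}, vol. 280, 2015.

\bibitem{lss} Y. P. Liu, A. Sah, and M. Sawhney, ``A Gaussian fixed point random walk,'' in \emph{Proc. ITCS}, 2022.

\bibitem{cgrt} S. Chewi, P. Gerber, P. Rigollet, and P. Turner, ``Gaussian discrepancy: A probabilistic relaxation of vector balancing,'' \emph{Discrete Appl. Math.}, vol. 322, 2022.

\bibitem{bg} E. R. Berlekamp and R. L. Graham, ``Irregularities in the distributions of finite sequences,'' \emph{J. Number Theory}, vol. 2, 1970.

\end{thebibliography}

\end{document}
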